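# The Dawid–Skene Algorithm Is Inconsistent: Error Rate Bounds for the EM-MAP Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to aggregate crowdsourced labels is to fit the Dawid–Skene model by EM from a majority vote and then predict by the MAP rule. We prove that this procedure is inconsistent, even when the model is correct and identifiable and the number of items tends to infinity. For binary labels, we construct crowds of arbitrarily accurate workers on which majority voting has error near 0, while the EM iterations that start from it end with error near 1/2. For $K\ge4$ classes, the error can reach $1-3/K$ even when every worker labels every item. In the other direction, for sufficiently accurate workers of comparable quality, we prove a finite-sample oracle inequality on every assignment with at least three labels per item. For these crowds, three is the exact redundancy at which the algorithm becomes consistent on all assignments.

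## 1. Introduction

Labels bought from a crowd are noisy, and the reliability of each worker is usually unknown. Majority voting (MV) ignores differences between workers. Dawid and Skene [4] gave each worker a confusion matrix and estimated these matrices by the EM algorithm, starting from the votes. Predicting the most probable class under the fitted model gives the *EM-MAP rule*, which is the usual baseline for label aggregation.

How accurate is this rule? Li, Yu and Zhou [10] bounded the error rate of fixed hyperplane rules under a general sampling matrix. Their bounds cover the *oracle MAP rule*, which knows the true parameters. In their simulations, EM-MAP was almost indistinguishable from the oracle once the average worker beat random guessing. They left the analysis of EM open.

Later guarantees change the algorithm or assume a good estimate to start from. Gao and Zhou [6] analyzed a projected EM for symmetric workers. Zhang, Chen, Zhou and Jordan [14] used a spectral initializer, with a number of labels per item that grows logarithmically in the number of items. Gao, Lu and Zhou [5] obtained the optimal error exponent from consistent estimates of the confusion matrices. Lu and Zhou [11] started from MV but replaced EM by a variant of Lloyd's algorithm.

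For the original algorithm, the evidence is mixed. With two components, EM converges globally for balanced Gaussian mixtures [3, 12], and for Bernoulli mixtures it escapes certain regions that trap gradient descent [13]. With more components, Jin et al. [8] showed that randomly initialized EM can fail on Gaussian mixtures. Experiments in image segmentation also show EM falling behind MV under strong class imbalance [7]. None of these results decides what happens when the model is correct, the items are unlimited, and the initial labels are already almost all right.

We show that EM can fail badly in this situation. In a binary example with nearly balanced classes and highly accurate workers, EM-MAP becomes no better than a rule that ignores the data. The example uses an uneven assignment of the kind allowed by the sampling model of [10]. A second example shows that, with four or more classes, failure needs no missing labels. To our knowledge, these are the first proofs that the Dawid–Skene algorithm is inconsistent in a correctly specified, identifiable model. We also show that three labels per item restore consistency for the crowds in the first example, and that two do not.

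## 2. Problem setting and formulation

There are $M$ workers, $N$ items and $K$ classes. Item $j$ is labeled by a set $W_j$ of $d_j\ge1$ workers, and worker $i$ labels a set $J_i$ of items. We treat the assignment as fixed. If it is drawn from a sampling matrix as in [10], we condition on it.

**Dawid–Skene model.** The true labels $y_j$ are independent with law $\pi$. Given the true labels, the answers $Z_{ij}$, $i\in W_j$, are independent, and
$$\mathbb P(Z_{ij}=z\mid y_j=k)=\theta_i(k,z).$$
We write $\Theta=(\pi,\theta_1,\dots,\theta_M)$. For $K=2$ the classes are $+$ and $-$. A worker is then *symmetric* with error rate $\eta$ if both off-diagonal entries of $\theta_i$ equal $\eta$.

**Dawid–Skene algorithm.** A *state* gives each item a probability vector $r_j$ on the classes. One iteration computes
$$\hat\pi(k)=\frac1N\sum_j r_j(k),\qquad \hat\theta_i(k,z)=\frac{\sum_{j\in J_i}r_j(k)\mathbf 1(Z_{ij}=z)}{\sum_{j\in J_i}r_j(k)} \tag{M-step}$$
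and then
$$r_j'(k)\ \propto\ \hat\pi(k)\prod_{i\in W_j}\hat\theta_i(k,Z_{ij}). \tag{E-step}$$
Positive entries of a state stay positive, so all iterations are defined if the first one is.

There are two usual *voting starts* $r^0$. The *soft* start uses the fraction of votes for each class. The *hard* start is uniform on the classes with the most votes. Iteration $t$ produces parameters $\Theta^t$ and a state $r^t$, and the EM-MAP label $\hat y_j^t$ maximizes $r_j^t$. The oracle label $\hat y_j^{\rm or}$ maximizes the posterior under $\Theta$. MV breaks ties at random.

The *error rate* of a rule is the fraction of items it labels wrongly, and its expectation is the *mean error rate*. For a fixed crowd and a sequence of assignments, the algorithm is *consistent* if
$$\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \frac1N\sum_j\Big[\mathbb P(\hat y_j^t\ne y_j)-\mathbb P(\hat y_j^{\rm or}\ne y_j)\Big]=0 .$$

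Section 3 gives the lower bounds on the error rate, and Section 4 gives the upper bound. The theorems are proved in the Supplement.

## 3. Lower bounds on the error rate of the EM-MAP rule

### 3.1 Binary labels

**Theorem 3.1.** *Let $K=2$, and fix $p=\pi(+)\in(0,1/2)$ and $d\in\{1,2\}$. For every sufficiently small $\eta>0$, there are a crowd of $M$ symmetric workers, each with error rate $\eta$ or $\eta^{3/2}$, and a sequence of assignments with the following properties.*

*Every item has at least $d$ labels, and a positive limiting proportion of the items is labeled by all $M$ workers. MV and the oracle MAP rule have mean error rate at most $\eta$. With probability tending to one as $N\to\infty$, from either voting start and for all sufficiently large $t$:*

1. *EM-MAP predicts $+$ on all but a fraction $\eta$ of the items labeled by all workers;*
2. *if $d=1$, it predicts $-$ on every item with one label, and its overall error rate is at least $p-\eta$.*

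**Remarks.** (1) The constant prediction $-$ has mean error rate $p$, and $p$ can be arbitrarily close to $1/2$. Thus EM can lose essentially all the information in an almost perfect initial labeling.

(2) The fully labeled items identify the model up to exchanging the classes [1]. By Theorem 4.1 below, the algorithm would be consistent if it were run on those items alone. It fails because it is given additional data from the correct model.

(3) The proof only needs finitely many empirical frequencies to lie within a fixed tolerance of their limits. The same wrong predictions therefore occur on an open set of true parameters.

(4) The mechanism is as follows. The initial vote slightly overestimates the prevalence of $+$. Some accurate workers label most of their items in pairs, and under the inflated prevalence their fitted false positive rates fall almost to zero. A few $+$ votes then outweigh all the other votes on a fully labeled item. The resulting mistakes raise the fitted false negative rates. These now explain every disagreement within a pair, so the false positive rates never recover. Finally, the worker who supplies the single labels is compared with items that are all classified $+$, and is judged useless.

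### 3.2 Several classes and no missing labels

Multi-class versions of the bounds in [10] were given by Li and Yu [9]. In that setting, an even assignment does not prevent failure.

**Theorem 3.2.** *Let $K\ge4$, let $\pi$ be uniform, and let $\eta>0$. There is a crowd with $\theta_i(k,k)>\theta_i(k,z)$ for all $i$ and all $z\ne k$ such that the following holds when every worker labels every item.*

*MV has mean error rate at most $\eta$, and the oracle MAP rule makes no errors. With probability tending to one as $N\to\infty$, EM-MAP from the hard start gives one common label to all items of classes $1,\dots,K-2$, at every iteration $t\ge2$. Its error rate is therefore at least $1-3/K-o(1)$, under every renaming of the fitted classes.*

**Remark.** The construction uses two known ideas. A few misassigned points from a distant class can displace a fitted component, which is why the initialization condition of [11] involves a ratio of separations. Also, components can become confined to the wrong groups of classes, as in [8]. Here the errors of MV itself cause the displacement, and we prove that the confinement is permanent even though the class proportions are estimated.

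## 4. An upper bound with three labels per item

**Theorem 4.1.** *For every $K$ and $\pi_0>0$ there is a constant $C_0$ with the following property. Suppose that $\min_k\pi(k)\ge\pi_0$ and that all off-diagonal confusion entries lie in $[\rho,\eta]$, where $0<\rho\le\eta<1$. Suppose that every item has at least $d\ge3$ labels and every worker labels at least $n$ items. Let $\delta\in(0,1)$, and assume*
$$(C_0\eta)^{\lceil d/2\rceil}\le\rho,\qquad n\ge C_0\rho^{-1}\ln(2M/\delta).$$
*Then, from either voting start, with probability at least $1-\delta$,*
$$\|\Theta^t-\Theta\|_\infty\le\Delta_t:=2^{1-t}+C_0\sqrt{\ln(2M/\delta)/n}\qquad\text{for all }t\ge1.$$
*Moreover, for every item $j$ and every $t\ge1$,*
$$\mathbb P(\hat y_j^t\ne y_j)\le e^{C_0d_j\Delta_t/\rho}\ \mathbb P(\hat y_j^{\rm or}\ne y_j)+\delta .$$

**Remark.** The proof is a local contraction argument in the spirit of [2]. Unlike the guarantee in [14], the theorem covers the unmodified algorithm, an arbitrary assignment, and a bounded number of labels per item.

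**Corollary 4.2.** *Fix $p\in(0,1/2)$ and a sufficiently small $\eta$. Consider binary crowds with prevalence $p$ and off-diagonal entries in $[\eta^{3/2},\eta]$. The algorithm is consistent whenever every item has at least three labels and $\min_i|J_i|\to\infty$. This is false with two in place of three, even if a positive proportion of the items is labeled by everyone.*

*Proof.* For the first claim, apply Theorem 4.1 with $d=3$, $\rho=\eta^{3/2}$ and $\delta=1/n$. For the second, Theorem 3.1(1) with $d=2$ and Fatou's lemma give a constant excess error on a positive proportion of the items. On the other items the excess is nonnegative, because the oracle is the Bayes rule. ∎

## 5. Conclusion

A correct model, unlimited items and an almost perfect majority vote do not ensure that EM-MAP approaches the oracle MAP rule. The iterations can make the error far larger than it was at the start. For accurate workers of comparable quality, three labels per item rule this out.

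The counterexamples use very large crowds, and the failure in Theorem 3.1(2) takes many iterations. They do not measure how often the algorithm fails in practice. They also concern the fit of full confusion matrices, so they do not contradict the simulations in [10]. We have not decided whether the binary algorithm is always consistent when workers beat random guessing and labels are sampled with one constant probability.

## Supplement: proofs

Notation introduced in each of Parts A, B and C is local to that part.

### A. Proof of Theorem 3.1

#### A.1 Construction

Put $g=(1/2-p)/4$ and $\varepsilon=\eta^{3/2}$. There are $d$ *bulk workers* with error rate $\eta$ and $L$ *experts* with error rate $\varepsilon$. The experts are split into $L/2$ pairs. The items form the following groups.

| Group | Labeled by | Limiting proportion |
|---|---|---|
| $S$ | the bulk workers | $1-w-v$ |
| $I_k$, $1\le k\le L/2$ | the $k$-th pair of experts | $2w/L$ each |
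| $R$ | all $M=L+d$ workers | $v=2\ell w/L$ |

MV has error probability $\eta$ on $S$, $\varepsilon$ on $I_k$, and at most $\eta$ on $R$ when $L$ is large. The oracle does at least as well.

We choose constants in the order
$$\eta,\quad b,\quad \ell,\quad \gamma,\quad \tau,\quad T,\quad w,\quad L,\quad N .$$
Each is small, or in the case of $T,L,N$ large, in terms of $p$ and the earlier ones. In particular $\ell\le\min(\varepsilon,b)$, and the choice of $L$ makes $v/w$ as small as we need. The constants in $c$, $C$ and $O(\cdot)$ depend only on $p$.

We work on the event that the frequencies of labels and answer patterns in every group are close to their limits. Its probability tends to one. The resulting errors are written $o(1)$ and are uniform in $t$.

Write $r_j$ for $r_j(+)$ and $\hat\pi$ for $\hat\pi(+)$. A prime denotes the next state. Within a group, $r_j$ depends only on the answer pattern, so we write $r_{+-}$ and so on. Let $a$ and $a_k$ be the averages of $r_j$ over $S$ and $I_k$, and let $\zeta$ be the average of $1-r_j$ over $R$. Then
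$$\hat\pi=(1-w-v)a+w\operatorname{avg}_k a_k+v(1-\zeta)+o(1),\qquad |\hat\pi-a|\le2w. \tag{A.1}$$
Let $u$ be the largest value of $(1-r)/r$ over the patterns $+-$ and $-+$ in all the groups $I_k$. The fitted error rates of expert $i$ are $\beta_i=\hat\theta_i(-,+)$ and $\mu_i=\hat\theta_i(+,-)$.

An expert answers $+$ with probability $m=p+(1-2p)\varepsilon$. With $h=\varepsilon(1-\varepsilon)$, the patterns $++,+-,-+,--$ of a pair have probabilities $m-h,\ h,\ h,\ 1-m-h$. Define
$$\mu(x)=1-\frac mx,\qquad \bar\pi=\frac{m^2}{m-h},\qquad \bar\mu=\mu(\bar\pi)=\frac hm .$$
Then $\bar\pi=p+O(\varepsilon)$, and
$$\bar\pi\bar\mu(1-\bar\mu)=h,\qquad m+h+\bar\pi\bar\mu^2=\bar\pi. \tag{A.2}$$
These identities say that the pair data are fitted exactly by prevalence $\bar\pi$, false negative rate $\bar\mu$ and no false positives.

Let $F$ be the empirical law of the patterns on $S$. Let $Q$ be their law under the model obtained by applying the M-step to $S$ alone, which has prevalence $a$. The laws $F$ and $Q$ have the same one-worker marginals. If $d=1$, they are equal and we set $\sigma=0$. If $d=2$, there is a number $\sigma$ such that $F-Q$ equals $\sigma$ on $++$ and $--$, and equals $-\sigma$ on the two mixed patterns. Viewing entrywise products as $2\times2$ tables,
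$$\sigma=\frac{\det(Fr)}{a}+\frac{\det(F(1-r))}{1-a}. \tag{A.3}$$

Put $C_1=100/p^2$. A state is *regular* if:

- **(R1)** $u\le1$, and in every $I_k$ we have $r_{--}\le C_1\varepsilon^2$ and $1-r_{++}\le C_1\varepsilon^2u^2$;
- **(R2)** $r_j\ge1/2$ for every $j\in R$ on which at least $2L/3$ experts answer $+$;
- **(R3)** if $d=2$, then $|\sigma|\le\eta^2/p$, and in $S$ both $r_{--}$ and $1-r_{++}$ are at most $\eta$.

Both voting starts give the values $1,\frac12,\frac12,0$ to the four patterns of two workers. Hence both are regular, by (A.3). They also have $u=1$ and $a=p+8g\eta+o(1)$.

#### A.2 One iteration

*In the next three lemmas, assume that the state is regular and that $a,\hat\pi\in[\bar\pi,1/2]$.*

**Lemma A.1 (experts).**

*(a) We have $a_k=p+O(\varepsilon)$, $\ \varepsilon/4\le\mu_i\le7\varepsilon/p$, $\ \beta_i\le4\varepsilon u+3\ell\zeta$, and*
$$u'\le\frac{p(1-\hat\pi)}{(1-p)\hat\pi}(1+C\varepsilon)\,u+\frac{C\ell\zeta}{\varepsilon}. \tag{A.4}$$
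*If $u'\le1$, the next state satisfies (R1).*

*(b) There are $\gamma\in(0,\varepsilon)$ and $\tau>0$, depending only on $p,\eta,\ell$, with the following property. If $u\le\tau$ and $\zeta\le\tau^2$, then $a_k'\ge\min(a_k,\bar\pi)+\gamma$ for all $k$. If in addition all $a_k\ge\bar\pi$, then $u'\le\tau$.*

*Proof.* (a) Condition (R1) gives $a_k=p+O(\varepsilon)$. Let $i,i'$ be the first and second members of pair $k$, and let $f$ be the pattern frequencies in $I_k$. Put $\ell_N=|R|/|I_k|=\ell+o(1)$. After division by $|I_k|$, the M-step denominators for the classes $+$ and $-$ are
$$A=a_k+\ell_N(1-\zeta)\in[p/2,1],\qquad B=1-a_k+\ell_N\zeta\ge1/2 .$$
The numerators satisfy
$$B\beta_i\le f_{+-}(1-r_{+-})+(1-r_{++})+\ell_N\zeta,\qquad f_{+-}r_{+-}\le A\mu_{i'}\le f_{+-}+r_{--}+\ell_N. \tag{A.5}$$
The same holds with the two members exchanged. Together with (R1), this gives the bounds on $\beta_i$ and $\mu_i$. The E-step gives
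$$\frac{1-r'_{+-}}{r'_{+-}}=\frac{1-\hat\pi}{\hat\pi}\cdot\frac{\beta_i(1-\beta_{i'})}{(1-\mu_i)\mu_{i'}}. \tag{A.6}$$
By (A.5), $\beta_i/\mu_{i'}\le(A/B)\,[(1+C\varepsilon)u+C\ell\zeta/\varepsilon]$. Since $A/B=p/(1-p)+O(\varepsilon)$, we obtain (A.4).

Next,
$$\frac{r'_{--}}{1-r'_{--}}\le\frac{(7\varepsilon/p)^2}{(1-7\varepsilon)^2}\le C_1\varepsilon^2 .$$
Posterior log odds are additive in the two answers. Hence $(1-r'_{++})/r'_{++}\le u'^2\,r'_{--}/(1-r'_{--})$, which gives (R1).

(b) Put $x=(a_k+\ell)/(1+\ell)$, so that $x\ge a_k+\ell/3$. Up to mass $O(\tau)$, every $+$ answer of an expert is attributed to class $+$. Therefore
$$a_k\ge m+h-O(\tau)-o(1)\ge m+h/2,\qquad \mu_i,\ \mu_{i'}=\mu(x)+O(\tau)+o(1).$$
Also $u'=O(\tau)$ by (A.4). Since $\hat\pi\ge\bar\pi$, the E-step gives $a_k'\ge\Psi(x)-O(\tau)-o(1)$, where
$$\Psi(x)=m+h+(1-m-h)\frac{\bar\pi\mu(x)^2}{1-\bar\pi+\bar\pi\mu(x)^2}.$$
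By (A.2), $\Psi(\bar\pi)=\bar\pi$. For $m<x\le p+O(\varepsilon)$, the derivative of $\Psi$ is positive and $O(\varepsilon)$, hence less than one. Thus $\Psi(s)\ge s$ on $[m+h/2,\bar\pi]$. Let $2\gamma>0$ be the minimum of $\Psi(s+\ell/3)-\Psi(s)$ over that interval. Taking $s=\min(a_k,\bar\pi)$ gives $\Psi(x)\ge s+2\gamma$. The first claim follows for small $\tau$.

Now suppose that $a_k\ge\bar\pi$. Since $B\ge1-x$, (A.5) and (A.6) give
$$\frac{1-r'_{+-}}{r'_{+-}}\le\big(\Gamma(x)+O(\tau/\varepsilon)+o(1)\big)\tau+C\tau^2,\qquad \Gamma(x)=\frac{h(1-\bar\pi)}{\bar\pi(1-x)\mu(x)(1-\mu(x))}.$$
By (A.2), $\Gamma(\bar\pi)=1$. On $[\bar\pi,p+O(\varepsilon)]$, the derivative of $\ln\mu$ is at least $c/\varepsilon$, while the other factors have bounded logarithmic derivatives. So $\Gamma$ is strictly decreasing there, and $\Gamma(x)\le\Gamma(\bar\pi+\ell/3)<1$. For small $\tau$ the displayed bound is at most $\tau$. The pattern $-+$ is handled in the same way. ∎

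Choose $b\in(0,1)$ so that $\frac\varepsilon2\ln\frac1{14b}\ge1+\ln\frac4\varepsilon$, and put $\zeta_L=3e^{-\varepsilon L/8}$. We take $L$ large enough that $\zeta_L\le\tau^2$.

**Lemma A.2 (fully labeled items).** *The next state satisfies (R2). If $u\le b$, then every item of $R$ with at least $\varepsilon L/2$ expert answers $+$ has new log odds at least $L/2$, and $\zeta'\le\zeta_L$.*

*Proof.* Fix a bulk worker and an answer $z$. A fraction at least $c\eta$ of $R$ has this answer and at least $2L/3$ expert answers $+$. By (R2), this worker has $\hat\theta(+,z)\ge cv\eta$. Since $v=2\ell w/L$, the prior and the bulk workers together contribute at least $-L/2$ to the log odds of any item when $L$ is large.

An expert's answer $+$ contributes at least $\ln(1/(2\beta_i))$, and an answer $-$ contributes at least $\ln(\varepsilon/4)$. We always have $\beta_i\le7\varepsilon$. With at least $2L/3$ answers $+$, the experts therefore contribute at least $\frac L3\ln\frac1{784\varepsilon}\ge L$. This proves (R2).

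If $u\le b$, then $\beta_i\le7b$. By the choice of $b$, the experts contribute at least $L$ whenever at least $\varepsilon L/2$ of them answer $+$. By the Chernoff bound, the remaining items form a fraction at most $e^{-\varepsilon L/8}+o(1)$ of $R$. Hence $\zeta'\le\zeta_L$. ∎

Let $\mathcal F$ be the set of numbers $F(E)$, where $E$ ranges over the sets of patterns on $S$.

**Lemma A.3 (bulk items).** *The next state satisfies (R3). There is $H\in[0,C]$, with $H\ge c(\operatorname{dist}(a,\mathcal F)-2|\sigma|)$, such that*
$$|a'-a-H(\hat\pi-a)|\le2|\sigma|+Cv/\eta,\qquad |\sigma'|\le\tfrac12|\sigma|+C\eta^2|\hat\pi-a|+Cv/\eta. \tag{A.7}$$

*Proof.* Let $\hat r$ be the posterior under the model fitted to $S$ alone. Then $\sum Q\hat r=a$, so $|\sum F\hat r-a|\le2|\sigma|$.

Including $R$ changes the bulk workers' fitted parameters by $O(v)$, and all entries of $Q$ are at least $c\eta$. Hence on $S$,
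$$r'=\tilde r+O(v/\eta),\qquad \tilde r=\frac{\kappa\hat r}{\kappa\hat r+1-\hat r},\qquad \kappa=1+\frac{\hat\pi-a}{a(1-\hat\pi)} .$$
Here $\kappa$ is the ratio of the prior odds under $\hat\pi$ and under $a$. We have
$$\tilde r-\hat r=\frac{(\kappa-1)\hat r(1-\hat r)}{1+(\kappa-1)\hat r}.$$
This gives the first inequality, with $H$ comparable to $\sum F\hat r(1-\hat r)$. Rounding each $\hat r$ to the nearer of 0 and 1 moves $\sum F\hat r$ into $\mathcal F$, and changes it by at most $2\sum F\hat r(1-\hat r)$. The lower bound on $H$ follows.

It remains to treat $\sigma'$ and (R3) when $d=2$. By (R3), the model fitted to $S$ has error rates $O(\eta)$. The tables $X=Q\hat r$ and $Y=Q(1-\hat r)$ have rank one, and $X_{--},Y_{++}=O(\eta^2)$. In particular, $r'_{--}$ and $1-r'_{++}$ are at most $\eta$.

Put $U=F/(\kappa X+Y)$. Its entries are $1+O(|\sigma|/\eta+|\hat\pi-a|)$, and entrywise $F\tilde r=\kappa XU$ and $F(1-\tilde r)=YU$. Since $X$ has rank one,
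$$\det(XU)=X_{++}X_{--}\det U=O(\eta|\sigma|+\eta^2|\hat\pi-a|).$$
The same bound holds for $Y$. Now (A.3) gives the second inequality, and this in turn gives $|\sigma'|\le\eta^2/p$. ∎

Put $V=a-4|\sigma|$. By (A.7),
$$V'\ge V+H(\hat\pi-a)-C\eta^2|\hat\pi-a|-Cv/\eta. \tag{A.8}$$
Taking $v\le\eta w$, we also have the cruder bounds
$$V'\ge V-Cw,\qquad |\sigma'|\le\tfrac12|\sigma|+Cw,\qquad\text{and, if }d=1,\quad |a'-a|\le Cw. \tag{A.9}$$

#### A.3 The iterates enter a trap

Call a regular state *trapped* if
$$u\le\tau,\quad \zeta\le\zeta_L,\quad \min_ka_k\ge\bar\pi+\gamma,\quad |\sigma|\le\frac{\gamma}{16},\quad V\ge\bar\pi+\frac\gamma8,\quad a\le p+3g .$$
We show that $r^T$ is trapped for some $T$ that depends only on $p,\eta,\ell$.

Initially $V\ge p+7g\eta$. Choose $w$ so that $wT$ is small compared with $\eta$. As long as the states are regular and $t\le T$, (A.9) gives $V\ge p+6g\eta$. We also have $a\le p+g$, by (A.9) if $d=1$ and by (R3) if $d=2$. So (A.1) gives $p+4g\eta\le\hat\pi\le1/2$. Since $\varepsilon=\eta^{3/2}$, both $a$ and $\hat\pi$ exceed $\bar\pi$, and the lemmas apply. For small $\ell$, (A.4) becomes
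$$u'\le(1-2g\eta)u+g\eta b\,\zeta. \tag{A.10}$$
This keeps $u\le1$. By induction, all states up to time $T$ are regular.

Since $\zeta\le1$, (A.10) gives $u\le b$ from some time $T_1$ on. Lemma A.2 then gives $\zeta\le\zeta_L\le\tau^2$. A second use of (A.10) gives $u\le\tau$ from some time $T_2$ on. After $\lceil1/\gamma\rceil+1$ further steps, Lemma A.1(b) gives $a_k\ge\bar\pi+\gamma$ for all $k$. These times depend only on $p,\eta,\ell$.

Take $T$ beyond all of them, with $2^{-T}\le\gamma/32$. By (A.9), $|\sigma|\le2^{-T}+Cw\le\gamma/16$ at time $T$. Finally, $V\ge p+6g\eta\ge\bar\pi+\gamma/8$. So $r^T$ is trapped.

#### A.4 The iterates never leave the trap

In a trapped state, (A.1) gives $a,\hat\pi\in[\bar\pi,1/2]$. The three lemmas and (A.9) then preserve regularity and the first four conditions. We check the last two.

*The lower bound on $V$.* If $V\ge\bar\pi+\gamma/4$, then (A.9) suffices. Otherwise $a\le\bar\pi+\gamma/2$, so (A.1) gives $\hat\pi-a\ge w\gamma/3$. Also $a=p+O(\varepsilon)$. Up to $O(\eta^2)$, the elements of $\mathcal F$ near $p$ are among
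$$p-2p\eta,\qquad p+(1-2p)\eta,\qquad p+(2-2p)\eta .$$
All other elements are at distance at least $c$ from $p$. Hence $H\ge c\eta$, and (A.8) gives
$$V'-V\ge(c\eta-C\eta^2)\,w\gamma/3-Cv/\eta\ge0$$
for large $L$.

*The upper bound on $a$.* For $d=2$, (R3) gives $a'=p+O(\eta)$. Let $d=1$. If $a\le p+2g$, then (A.9) suffices. Otherwise $\operatorname{dist}(a,\mathcal F)\ge g$, and (A.1) gives $\hat\pi-a\le-wg/2$. Then (A.7) gives $a'\le a-cw+Cv/\eta\le a$.

So every state after time $T$ is trapped. We may take $\tau\le b$, and Lemma A.2 then proves part (1).

#### A.5 The single labels are discarded

Let $d=1$. Let $r_+,r_-$ be the two posterior values on $S$, and put $D=\operatorname{logit}r_+-\operatorname{logit}r_-$. For each answer of the bulk worker, $R$ contains items with positive initial weight on each class. Hence $D$ is finite from the first iteration on.

For an answer $z$, let $\omega_z$ be the number of items in $R$ on which the bulk worker answers $z$, divided by the corresponding number in $S$. Then $\omega_z=\omega(1+o(1))$, where $\omega=v/(1-w-v)$. Let $s_z$ be the average of $r_j$ over those items of $R$. In a trapped state, $s_z\ge1-C\zeta_L$. The update formulas give exactly
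$$D'=\operatorname{logit}\bar r_+-\operatorname{logit}\bar r_-,\qquad \bar r_z=\frac{r_z+\omega_zs_z}{1+\omega_z}.$$
Index the two answers by 1 and 2 so that $r_1\ge r_2$. Then $r_1\ge a\ge p$ and $r_2\le a\le1/2$.

Suppose that $|D|\ge g$. Then $1/r_2-1/r_1\ge1-e^{-g}$ and $r_1-r_2\ge c$. The latter gives $\bar r_1>\bar r_2$, because $\omega$ is small. Therefore
$$|D'|-|D|\le\ln\Big(1+\frac{\omega_1}{r_1}\Big)-\ln\Big(1+\omega_2s_2\Big(\frac1{r_1}+1-e^{-g}\Big)\Big)+\ln\big(1+2\omega_2(1-s_2)\big).$$
Since $1/r_1\le1/p$, the right side is at most $-c\omega$ for large $L$.

If instead $|D|\le g$, both posterior values are bounded away from 0 and 1. Then $|D'|\le g+C\omega\le2g$.

It follows that $|D|\le2g$ for all large $t$. The logistic function has slope at most $1/4$, so
$$r_1\le a+g/2\le p+7g/2<1/2 .$$
Every item of $S$ is therefore labeled $-$. The error rate is at least $(1-w-v)p-o(1)\ge p-\eta$. ∎

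### B. Proof of Theorem 3.2

**Construction.** Let $G=\{1,\dots,K-2\}$ and $s=K-2$. Let $\nu$ be uniform on $\{1,\dots,K-1\}$, let $\nu'$ be uniform on $\{1,\dots,K-3\}\cup\{K\}$, and let $e_k$ be the point mass at $k$. There are $J$ perfect workers and $n$ identical ordinary workers, so $M=n+J$. With $\nu_k=(1-n^{-1/3})\nu+n^{-1/3}e_k$, the ordinary workers have rows
$$\theta(k,\cdot)=\nu_k\ \ (k\in G),\qquad \theta(K-1,\cdot)=(1-a)\nu_{K-1}+ae_K,\qquad \theta(K,\cdot)=\Big(1-\frac x{\sqrt n}\Big)\nu'+\frac x{\sqrt n}e_K .$$
We choose $x$, $J$, $n$ and $N$ in this order.

By the central limit theorem, MV assigns an item of class $K$ to each class $k\le K-3$ with probability tending to some $\lambda=\lambda(x)>0$ as $n\to\infty$. This limit does not depend on $J$, and $\lambda(x)\to0$ as $x\to\infty$. Put
$$a=\frac{\lambda}{(1+\lambda)(K-2)} .$$
For small $\lambda$, each diagonal entry is the strict maximum of its row. MV is correct with probability tending to one on each class other than $K$. Its mean error rate is therefore at most $\eta$ when $x$ and $n$ are large. The oracle follows the perfect workers and makes no errors.

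For a state $r$, define
$$X_k=\frac{\sum_{j:\,y_j\in G}r_j(k)}{\sum_jr_j(k)},\qquad \xi=e^{-an/3}.$$
We show that $X_k\le\xi$ for all $k\ne s$ at every iteration $t\ge1$.

**The first iteration.** We first replace empirical frequencies by probabilities. By exchangeability of the ordinary workers and the law of large numbers, their fitted rows converge as $n\to\infty$ to
$$q_k=\frac{\nu+\lambda\nu'}{1+\lambda}\ \ (k\le K-3),\qquad q_s=\nu,\qquad q_{K-1}=(1-a)\nu+ae_K,\qquad q_K=\nu' .$$
The fitted class proportions have positive limits. Note that $q_k(K)\ge a$ for every $k\ne s$.

For $k\le K-3$, the rows $q_k$ and $q_{K-1}$ agree at $K$. Their other entries are bounded below and differ by $O(\lambda)$. Thus
$$\mathrm{KL}(q_{K-1}\,\|\,q_k)=O(\lambda^2)\le a/2 \tag{B.1}$$
when $x$ is large.

A perfect worker has fitted entries $\hat\theta(k,y)\ge e^{-o(n)}$ for all $k,y\le K-1$. To see this, note that under class $y$, with probability tending to one, the answer $y$ leads among the ordinary workers by more than $J$ votes. Exchanging their answers $y$ and $k$ makes MV choose $k$. It changes the probability of each pattern by a factor of at most $e^{O(n^{2/3})}$. Also, $\hat\theta(K,K)$ is bounded below.

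Let $P_y$ be the true law of the answer pattern under class $y$. Let $A_k$ be the fitted law under class $k$, and put $\hat P=\sum_k\hat\pi(k)A_k$. The E-step moves mass
$$m(y,k)=\frac1K\sum_zP_y(z)\frac{\hat\pi(k)A_k(z)}{\hat P(z)}$$
from true class $y$ to fitted class $k$. Fix $k\ne s$.

Suppose that $y\in G$. On the support of $P_y$, no ordinary worker answers $K$, and $\hat P\ge\hat\pi(s)A_s\ge e^{-o(n)}P_y$. Hence
$$m(y,k)\le e^{o(n)}A_k(\text{no ordinary worker answers }K)\le e^{-an+o(n)}.$$

Now take $y=K$ if $k=K$, and $y=K-1$ otherwise. By Markov's inequality, $\hat P\le4P_y$ with $P_y$-probability at least $3/4$. By the law of large numbers, $n^{-1}\ln(A_k/P_y)\to-\mathrm{KL}(q_y\|q_k)$ in $P_y$-probability. With (B.1), these facts give
$$m(y,k)\ge e^{-an/2-o(n)}.$$

It follows that $X_k\le\xi/2$ for large $n$. There are finitely many patterns, and one iteration depends continuously on their frequencies. So the empirical state $r^1$ has $X_k\le\xi$ for all $k\ne s$, with probability tending to one as $N\to\infty$.

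**All later iterations.** There is $c>0$, depending only on $K$ and $a$, such that two further facts hold with probability tending to one. Every possible pattern has frequency at least $c^{M+1}$. Also, for every worker, each answer that is possible under a class in $G$ occurs together with a class in $G$ on at least $2cN$ items.

Suppose that $X_k\le\xi\le c$ for all $k\ne s$. The items of $G$ then put total weight at most $\xi N$ outside class $s$. So the M-step gives $\hat\pi(s)\ge c$, and $\hat\theta_i(s,z)\ge c$ for each of the answers just described. Hence $\hat P\ge c^{M+1}$ on the items of $G$.

For $k\ne s$ and $y\in G$, each perfect worker has $\hat\theta(k,y)\le\xi$. Therefore
$$r_j'(k)\le\hat\pi(k)\,\xi^Jc^{-(M+1)}\qquad\text{whenever }y_j\in G. \tag{B.2}$$

The M-step maximizes $\sum_jr_j(k)\ln A_k(Z_{\cdot j})$ over product laws. Comparison with the uniform law shows that some observed pattern has $A_k\ge K^{-M}$. Since $\hat P\le1$,
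$$\frac1N\sum_jr_j'(k)\ge\hat\pi(k)\,c^{M+1}K^{-M}.$$
Together with (B.2), this gives $X_k'\le\xi^J(K/c^2)^{n+J+1}$.

Choose $J$ with $a(J-1)/3>\ln(K/c^2)$. For large $n$ we obtain $X_k'\le\xi$, which completes the induction. The right side of (B.2) is also at most $\xi<1/K$. So every item of $G$ receives label $s$ at every iteration $t\ge2$. ∎

### C. Proof of Theorem 4.1

The hypotheses imply $\eta<1/C_0$, so $\eta$ may be assumed small in terms of $K$ and $\pi_0$. Put $A=8K/\pi_0$. Let $\mathcal B$ be the convex set of parameters $\Theta'$ with
$$\pi'(k)\ge\pi_0/2,\qquad \theta_i(k,z)/4\le\theta_i'(k,z)\le A\eta\quad(z\ne k).$$
It contains $\Theta$. On $\mathcal B$, the diagonal entries are at least $1/2$ and all coordinates are at least $\rho/4$. Let $\Phi$ denote an E-step followed by an M-step.

**A bound that is uniform over $\mathcal B$.** Let $e_j$ be the supremum, over $\Theta'\in\mathcal B$, of the posterior mass that $\Theta'$ puts on the wrong classes of item $j$.

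Condition on $y_j=k$. Consider a pattern with $s$ wrong answers, and let $P$ be the product of $\theta_i(k,z_i)$ over these answers. The pattern has probability at most $P$, and $P\le\eta^s$. Under any $\Theta'\in\mathcal B$, its likelihood is at least $4^{-d_j}P$ for class $k$, and at most $(A\eta)^{d_j-s}$ for every other class. Its contribution to $\mathbb Ee_j$ is therefore at most
$$\min\big\{\eta^s,\ (2/\pi_0)4^{d_j}(A\eta)^{d_j-s}\big\}.$$
One of $s$ and $d_j-s$ is at least $\lceil d_j/2\rceil$. Summing over the $K^{d_j}$ patterns gives $\mathbb Ee_j\le(C_1\eta)^{\lceil d_j/2\rceil}$, with $C_1=C_1(K,\pi_0)\ge1$.

Put $\kappa=e^2C_1/C_0$. Since $0\le e_j\le1$, convexity gives
$$\mathbb E\exp(d_je_j)\le1+\exp(d_j)\,\mathbb Ee_j\le1+\kappa\rho .$$
By Markov's inequality, for each $J\in\{J_1,\dots,J_M,\{1,\dots,N\}\}$,
$$\frac1{|J|}\sum_{j\in J}d_je_j\le2\kappa\rho, \tag{C.1}$$
except with probability $\exp(-\kappa\rho n)$.

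**The iterates lie in $\mathcal B$.** For both voting starts, $\mathbb E[1-r_j^0(y_j)]\le2K\eta$. Since $d_j\ge3$, we also have
$$\mathbb E[r_j^0(k)\mid y_j=k,\ Z_{ij}=z]\ge0.6 .$$
Indeed, for the soft start this expectation is at least $\frac23(1-K\eta)$. The hard start has $r_j^0(k)<1$ only if at least a third of the other answers are wrong, which has probability at most $3K\eta$.

By Chernoff bounds and a union bound, with probability at least $1-\delta/2$, (C.1) and the following statements hold for all the sets $J$, all $i$ and all $z\ne k$.

- The class frequencies in $J$, and the frequency of $\{y_j=k,Z_{ij}=z\}$ in $J_i$, are within ten percent of their means.
- The average of $1-r_j^0(y_j)$ over $J$ is at most $4K\eta$.
- The average of $r_j^0(k)\mathbf 1(y_j=k,Z_{ij}=z)$ over $J_i$ is at least $\frac12\pi(k)\theta_i(k,z)$.

Write the sums in the M-step as averages. For the state $r^0$, the estimate $\hat\pi(k)$ and each denominator are within twenty percent of $\pi(k)$. Each off-diagonal numerator lies between $\frac12\pi(k)\theta_i(k,z)$ and $(4K+1.1)\eta$. Hence $\Theta^1\in\mathcal B$.

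If $\kappa$ is small, (C.1) gives the same bounds for the posteriors of every $\Theta'\in\mathcal B$. Thus $\Phi(\mathcal B)\subset\mathcal B$.

**Contraction.** Move along the segment between $\Theta'$ and $\Theta''$ in $\mathcal B$. The logarithm of each unnormalized posterior weight of item $j$ has derivative at most
$$\Lambda_j=4(d_j+1)\|\Theta'-\Theta''\|_\infty/\rho$$
in absolute value. Call these derivatives $g_k$. The derivative of the posterior has $\ell_1$ norm
$$\sum_kr_j(k)\Big|g_k-\sum_lr_j(l)g_l\Big|\le2\sum_kr_j(k)|g_k-g_{y_j}|\le4\Lambda_je_j .$$
The averaged M-step denominators are at least $\pi_0/2$. By (C.1), $\Phi$ is Lipschitz on $\mathcal B$ in the sup norm with constant $O(\kappa/\pi_0)$. This is at most $1/2$ when $C_0$ is large.

At the true parameter, the M-step numerators and denominators are averages of independent variables in $[0,1]$, with means $\pi(k)\theta_i(k,z)$ and $\pi(k)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
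$$\|\Phi(\Theta)-\Theta\|_\infty\le\tfrac12C_0\sqrt{\ln(2M/\delta)/n}.$$
The first claim follows by iterating
$$\|\Theta^{t+1}-\Theta\|_\infty\le\tfrac12\|\Theta^t-\Theta\|_\infty+\|\Phi(\Theta)-\Theta\|_\infty .$$

**The error probability.** The event $\{\Theta^t\in\mathcal B,\ \|\Theta^t-\Theta\|_\infty\le\Delta_t\}$ depends only on the answers and has probability at least $1-\delta$. Given all the answers, $y_j$ is distributed according to the oracle posterior $r_j^*$.

On this event, each fitted log weight is within $h/2$ of the true one, where $h=8(d_j+1)\Delta_t/\rho$. So $r_j^*(\hat y_j^{\rm or})\le e^hr_j^*(\hat y_j^t)$. If the two labels differ, then also $r_j^*(\hat y_j^t)\le1-r_j^*(\hat y_j^{\rm or})$, and hence
$$1-r_j^*(\hat y_j^t)\le1-r_j^*(\hat y_j^{\rm or})+(e^h-1)r_j^*(\hat y_j^t)\le e^h\big(1-r_j^*(\hat y_j^{\rm or})\big).$$
If the labels agree, the outer inequality is immediate. Taking expectations proves the second claim. ∎
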